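\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\ox{\bar{x}}
\def\hx{\hat{x}}
\def\B{\mathbb{B}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\T{\mathcal{T}}
\def\h{\hfill\square}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\begin{center}
{\bf OPTIMAL DETERMINISTIC SUBGRADIENT METHODS FOR THE SMALLEST INTERSECTING BALL PROBLEM WITH UNBOUNDED DYNAMICS IN BANACH SPACES}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} The \emph{smallest intersecting ball problem} extends Sylvester's enclosing circle problem: one seeks the smallest homothet of a convex set $F$ that meets $m$ convex targets. For possibly unbounded $F$ in a Euclidean space, Nam, Villalobos and An gave a subgradient method that reaches normalized accuracy $1/\kappa$ with $O(m\kappa^2)$ evaluations of minimal time functions. Its standard extension to $L_p$ takes $O(m\kappa^{\max\{2,p\}})$ evaluations. We give a deterministic method for general Banach spaces, whose cost is controlled by two martingale constants. In $L_p$ and in the Schatten classes, $1<p<\infty$, it takes $O(m\kappa+\kappa^{\max\{2,p\}})$ evaluations, and this is optimal among deterministic methods. The term $m\kappa$ comes from the unconditionality of martingale differences and does not follow from uniform convexity and smoothness. Indeed, for every $q>2$ we exhibit a space satisfying the Clarkson inequality of $L_q$ in which the optimal cost, attained by the same method, has order $m\kappa^{q/2}+\kappa^q$.

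\medskip
\noindent{\bf Key words.} Minimal time function, smallest intersecting ball, subgradient method, oracle complexity, UMD space, Burkholder function.}

\section{Introduction and Preliminaries}

In 1857 Sylvester \cite{syl} asked for the least circle containing a finite planar set. Replacing the points by convex sets and the disk by a general convex set leads to the smallest intersecting ball problem of facility location. Nam, Villalobos and An \cite{nva} developed this problem for ``balls'' that may be unbounded. Their subdifferential formulas hold in reflexive Banach spaces, but their algorithm is Euclidean and consults every target at every step. The purpose of this paper is to carry the algorithm to Banach spaces and to find out how often the targets must be consulted there.

The following hypotheses are in force throughout:
\begin{center}
\emph{$X$ is a real Banach space, $F\subseteq X$ is closed and convex with $0\in{\rm int}\,F$,\\ and $\Omega,\Omega_1,\ldots,\Omega_m\subseteq X$ are nonempty, closed and convex.}
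\end{center}
None of these sets has to be bounded. The minimal time function with dynamic $F$ and target $Q$, and the Minkowski function of $F$, are
\[
\T^F_Q(x)=\inf\{t\ge0:(x+tF)\cap Q\ne\emptyset\},\qquad \rho_F(x)=\inf\{t\ge 0:x\in tF\}.
\]
We study the problem
\begin{equation}\label{SIB}
\mbox{minimize }\ \T(x)=\max_{1\le i\le m}\T^F_{\Omega_i}(x)\ \mbox{ subject to }x\in\Omega .
\end{equation}
For every $t>\T(x)$, the set $x+tF$ meets all the targets.

It is shown in \cite[Section 3]{nva} that $\rho_F$ is sublinear, that $\T^F_Q(x)=\inf_{\omega\in Q}\rho_F(\omega-x)$, and that $\T^F_Q$ is convex when $Q$ is. Hence each $\T^F_{\Omega_i}$ is $1$-Lipschitz for the seminorm
\[
|x|_F=\max\{\rho_F(x),\rho_F(-x)\}.
\]
If $F$ contains the closed ball $\B(0;1/L)$, then $|x|_F\le L\|x\|$.

An \emph{evaluation} returns the value and one subgradient of one function $\T^F_{\Omega_i}$ at one point of $X$. Under the hypotheses of \cite[Theorem 4.4]{nva}, both are obtained from a generalized projection onto $\Omega_i$. We measure the cost of a method by its number of evaluations.

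\begin{definition}\label{compl}{\rm For $\kappa\ge1$, let $N_X(m,\kappa)$ be the least $N$ with the following property. Given $F$, $\Omega$, $x_1\in\Omega$ and $L,R>0$ with $\B(0;1/L)\subseteq F$, there is a deterministic method which, for all targets and all valid answers, makes at most $N$ evaluations and returns $\ox\in\Omega$ with
\[
\T(\ox)\le\inf\{\T(x):x\in\Omega\cap\B(x_1;R)\}+LR/\kappa .
\]}
\end{definition}
The infimum is the optimal value of (\ref{SIB}) if a solution lies within distance $R$ of $x_1$, or if $R\ge{\rm diam}\,\Omega$.

Theorem 5.2 of \cite{nva} treats compact sets $\Omega,\Omega_i$ in Euclidean $\R^n$. It states that the projected subgradient method with steps satisfying $\sum\alpha_i=\infty$ and $\sum\alpha_i^2<\infty$ converges to a point of the solution set $S$, and that the best of the first $k$ iterates has error at most
\[
\frac{d(x_1;S)^2+L^2\sum_{i\le k}\alpha_i^2}{2\sum_{i\le k}\alpha_i}.
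\]
Each step needs $m$ evaluations to find an active target, so the best choice of steps gives the cost $O(m\kappa^2)$. Mirror descent extends this to $O(m\kappa^q)$ in spaces of martingale cotype $q$; see \cite{ny,sst}.

Later algorithms for intersecting balls \cite{agnr,zt} concern the Euclidean ball. For maxima of general Lipschitz convex functions in Euclidean space, the randomized method of Carmon, Jambulapati, Jin and Sidford \cite{cjjs}, as improved by Asi et al.\ \cite{asi}, takes $m\kappa^{2/3}+\kappa^2$ evaluations up to logarithmic factors. A randomized method for smooth functions that also covers the simplex is given in \cite{cjjs2}, and \cite{gpb} contains a recent account of the subject. The argument of Woodworth and Srebro \cite{ws} shows that deterministic methods need order $m\kappa$ evaluations. Outside Hilbert spaces we know of no deterministic method with a dimension-free cost below the product $m\kappa^q$. In $L_p$ with $p>2$ we know of no such randomized method either.

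Our main result, Theorem \ref{main}, replaces the product by a sum. Together with the lower bounds of Theorem \ref{lower}, it gives the following orders for $\kappa\ge129$, with constants depending only on $X$. Here UMD stands for unconditional martingale differences.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Space $X$ & Mirror descent & $N_X(m,\kappa)$\\
\hline
$L_p[0,1]$, $\ell_p$, Schatten $S_p$; $q=\max\{2,p\}$ & $m\kappa^q$ & $\Theta(m\kappa+\kappa^q)$\\
UMD with cotype $q$ & $m\kappa^q$ & $O(m\kappa+\kappa^q)$\\
martingale type $p$ and cotype $q$ & $m\kappa^q$ & $O(m\kappa^{1/(1-1/p+1/q)}+\kappa^q)$\\
the space $X_q$ of Section 5 & $m\kappa^q$ & $\Theta(m\kappa^{q/2}+\kappa^q)$\\
\hline
\end{tabular}
\end{center}
The third line lowers the exponent that accompanies $m$ in every uniformly convex space. The last line shows that the first cannot be derived from the convexity and smoothness inequalities on which mirror descent rests.

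The method keeps, for each target, an average of points that were found acceptable for that target, and steers the iterates so that all these averages stay close to one another. Separate averages for separate components were used by Eichner et al.\ \cite{ekmst}, without forcing them to agree. Our steering uses special functions of the kind introduced by Burkholder \cite{bur81,bur88}, which Foster, Rakhlin and Sridharan \cite{frs} brought to online learning. Subgradients are accumulated as in Nesterov's dual averaging \cite{nes}. The frequencies with which targets are visited are set by a barrier like that of Batson, Spielman and Srivastava \cite{bss}.

Section 2 introduces the two martingale constants, and Section 3 turns them into auxiliary functions. The method is described and analyzed in Section 4. Section 5 applies it to (\ref{SIB}) and proves the lower bounds. We write $t_+=\max\{t,0\}$.

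\section{Martingale Constants of Convex Sets}

We first recall some standard notions. Below, $(d_k)$ ranges over finite $X$-valued martingale difference sequences on finite probability spaces. The space $X$ has \emph{martingale type} $p\in(1,2]$, respectively \emph{martingale cotype} $q\in[2,\infty)$, if for some constant $c$
\[
\E\Big\|\sum d_k\Big\|^p\le c^p\sum\E\|d_k\|^p,\qquad\mbox{respectively}\qquad \sum\E\|d_k\|^q\le c^q\,\E\Big\|\sum d_k\Big\|^q .
\]
It is a \emph{UMD space} if for some $\beta$ and all predictable multipliers $\theta_k\in[-1,1]$,
\[
\E\Big\|\sum\theta_kd_k\Big\|^2\le\beta^2\,\E\Big\|\sum d_k\Big\|^2 .
\]
We use two groups of known facts.

\smallskip
\noindent(F1) (Pisier \cite{pis75}.) A uniformly convex space has some martingale type $p>1$ and some martingale cotype $q<\infty$. If $\frac12(\|x+y\|^p+\|x-y\|^p)\le\|x\|^p+\|y\|^p$ for all $x,y$, then $X$ has martingale type $p$. If the reverse inequality holds with exponent $q$, then $X$ has martingale cotype $q$.

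\smallskip
\noindent(F2) (See \cite{hnvw}.) A UMD space of Rademacher cotype $q$ has martingale cotype $q$. For $1<p<\infty$, the spaces $L_p$ and $S_p$ are UMD and have cotype $\max\{2,p\}$.

\smallskip
In Sections 2--4 we fix a nonempty convex set $K\subseteq X$ and a continuous seminorm $|\cdot|$ on $X$. Let $\sigma_1,\sigma_2,\ldots$ be independent uniform signs. A \emph{dyadic martingale in $K$} is a sequence $Z_0,\ldots,Z_n$, $n\ge0$, with values in $K$, such that $Z_0$ is constant and
\[
d_k=Z_k-Z_{k-1}=\sigma_kh_k,
\]
where $h_k$ depends only on $\sigma_1,\ldots,\sigma_{k-1}$. A \emph{multiplier sequence} consists of a constant $\theta_0\in[-1,1]$ and functions $\theta_k\in[-1,1]$ of $\sigma_1,\ldots,\sigma_{k-1}$ for $1\le k\le n$. Its variation is ${\rm var}(\theta)=\sum_{k=1}^n|\theta_k-\theta_{k-1}|$.

\begin{definition}{\rm For $\ve>0$, put
\[
B(\ve)=\sup\E\Big[\Big|\sum_{k=1}^n\theta_kd_k\Big|-\ve\,{\rm var}(\theta)\Big],\qquad
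\Gamma(\ve)=\sup\E\sum_{k=1}^n(|d_k|-\ve)_+ ,
\]
where the suprema run over all dyadic martingales in $K$ and all multiplier sequences.}
\end{definition}

These numbers depend only on $K$ and $|\cdot|$. The norm of $X$ serves to estimate them.

\begin{proposition}\label{est} Suppose $K\subseteq\B(x_1;R)$, $|\cdot|\le L\|\cdot\|$ and $0<\ve\le LR$. The following hold with $C$ depending only on $X$ and the exponents.\\[1ex]
{\rm(i)} If $X$ has martingale cotype $q$, then $\Gamma(\ve)/\ve\le C(LR/\ve)^q$.\\
{\rm(ii)} If $X$ is UMD, then $B(\ve)/\ve\le CLR/\ve$.\\
{\rm(iii)} If $X$ has martingale type $p$ and martingale cotype $q$, then $B(\ve)/\ve\le C(LR/\ve)^{1/(1-\alpha)}$, where $\alpha=1/p-1/q$.
\end{proposition}
\noindent{\bf Proof. }We always have $\|\sum d_k\|\le2R$. This gives (ii) at once, and it gives (i) because $(t-\ve)_+\le t^q\ve^{1-q}$ for $t\ge0$.

For (iii), fix $t\in[-1,1]$ and let $\chi_k$ be the indicator of $\{\theta_k>t\}$. Split $\{1,\ldots,n\}$ into maximal intervals on which $\chi_k$ is constant, and let $1+\nu_t$ be their number. Let $D_l$ be the sum of the $d_k$ over the $l$th interval, with $D_l=0$ for $l>1+\nu_t$. Since $(\chi_k)$ is predictable, the right endpoints of the intervals are stopping times. Thus $(D_l)$ is a martingale difference sequence. Since $\chi_1$ is constant, $\sum\chi_kd_k$ is the sum of the $D_l$ of one fixed parity. Type, H\"older's inequality and cotype give
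\[
\E\Big\|\sum\chi_kd_k\Big\|\le c\Big(\E\sum\|D_l\|^p\Big)^{1/p}\le c\,(1+\E\nu_t)^\alpha\Big(\E\sum\|D_l\|^q\Big)^{1/q}\le2c^2R\,(1+\E\nu_t)^\alpha .
\]
Now $\theta_k=-1+\int_{-1}^1\chi_k\,dt$ and $\int_{-1}^1\nu_t\,dt\le{\rm var}(\theta)$. By Jensen's inequality,
\[
\E\Big|\sum\theta_kd_k\Big|\le Aw^\alpha,\qquad\mbox{where }A=(2+4c^2)LR,\quad w=1+\E\,{\rm var}(\theta).
\]
The quantity $Aw^\alpha-\ve w$ is positive only if $w\le(A/\ve)^{1/(1-\alpha)}$, so it never exceeds $\ve(A/\ve)^{1/(1-\alpha)}$. Therefore $B(\ve)\le\ve+\ve(A/\ve)^{1/(1-\alpha)}$. $\h$

\section{General Properties of Potential Pairs}

The method uses the geometry of $K$ only through two functions.

\begin{definition}\label{pair}{\rm Let $\ve,B>0$ and $\Gamma\ge0$, and suppose $|x-y|\le2B$ for all $x,y\in K$. Functions $W:K\times X\times[0,1]\to\R$ and $\psi:K\to[0,\Gamma]$ form an \emph{$(\ve,B,\Gamma)$-potential pair} if, for some $\Lambda\ge1$, the following hold whenever the arguments lie in the domains:\\[1ex]
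(P1) $W(x,r,\theta)\ge|r|$ and $W(x,0,0)\le B$;\\
(P2) $W(x,r',\theta')\le W(x,r,\theta)+\Lambda|r'-r|+3\ve(\theta'-\theta)_+$;\\
(P3) $W(x,tr,t\theta)\le W(x,r,\theta)$ for $0\le t\le1$;\\
(P4) $\frac12[W(x+h,r+\theta h,\theta)+W(x-h,r-\theta h,\theta)]\le W(x,r,\theta)$;\\
(P5) $\frac12[\psi(x+h)+\psi(x-h)]+\Lambda|h|-\ve\le\psi(x)$.}
\end{definition}

A potential pair remains one if $\ve$ or $B$ is increased. The next construction follows the extremal method of Burkholder \cite{bur81} and Pisier \cite{pis75}, with a charge added for changing the multiplier.

\begin{proposition}\label{bell} If $0<B(\ve)<\infty$ and $\Gamma(\ve)<\infty$, then an $(\ve,B(\ve),\Gamma(\ve))$-potential pair exists.
\end{proposition}
\noindent{\bf Proof. }A single step from $(x+y)/2$ to $x$ or $y$, with $\theta_0=\theta_1=1$, shows that $|x-y|\le2B(\ve)$ on $K$. For $x\in K$, $r\in X$ and $\theta\in[-1,1]$, define
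\[
U(x,r,\theta)=\sup\E\Big[\Big|r+\sum\theta_kd_k\Big|-\ve\sum|\theta_k-\theta_{k-1}|\Big],\qquad\psi(x)=\sup\E\sum(|d_k|-\ve)_+,
\]
where now $Z_0=x$ and $\theta_0=\theta$. Then $0\le\psi\le\Gamma(\ve)$ and $|r|\le U\le|r|+B(\ve)$. Directly from the definition, $U$ is convex and $1$-Lipschitz in $r$, is $\ve$-Lipschitz in $\theta$, and satisfies $U(x,-r,-\theta)=U(x,r,\theta)$.

Put $W=U+2\ve\theta$ for $\theta\in[0,1]$, and take $\Lambda=1$. Properties (P1) and (P2) follow. Moreover, $U(x,-r,\theta)\le U(x,r,\theta)+2\ve\theta$, and so
\begin{align*}
U(x,tr,t\theta)&\le\tfrac{1+t}2U(x,r,\theta)+\tfrac{1-t}2U(x,-r,\theta)+\ve(1-t)\theta\\
&\le U(x,r,\theta)+2\ve(1-t)\theta .
\end{align*}
This is (P3).

Finally, take martingales starting at $x+h$ and $x-h$, each with a multiplier sequence starting at $\theta$. Give them equal lengths by appending zero steps with unchanged multipliers. Join them into one martingale starting at $x$, with $h_1=h$ and $\theta_0=\theta_1=\theta$. Taking suprema over the two branches yields (P4) and (P5). $\h$

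\medskip
In $L_p$ a pair can be written down. The function $\ph$ below is Burkholder's function \cite{bur88}, flattened near the axis $t=0$ when $p>2$ so that it is monotone in $|t|$.

\begin{proposition}\label{lp} Let $X=L_p(\mu)$ with $1<p<\infty$, let $|\cdot|=\|\cdot\|$, and let $K\subseteq\B(0;1)$. Put $p^*=\max\{p,p/(p-1)\}$, $q=\max\{2,p\}$ and $\Gamma=p^q\ve^{1-q}/\min\{1,p-1\}$. For real $s,t$ define
\[
v(s,t)=\max\{|s|+|t|,\,(p-1)|s|\},\qquad\ph(s,t)=v^p-p^*|s|\,v^{p-1}.
\]
Then the functions
\[
W(x,r,\theta)=\Big((p^*)^p+p\int\ph(x,r)\,d\mu\Big)^{1/p},\qquad\psi(x)=\Gamma(1-\|x\|^q)
\]
form an $(\ve,p^*,\Gamma)$-potential pair, with $\Lambda=p$.
\end{proposition}
\noindent{\bf Proof. }Young's inequality gives $p\ph+(p^*|s|)^p\ge v^p$. Hence $W$ is well defined and positive, and $W\ge\|v(x,r)\|\ge\|r\|$. Since $\ph(s,0)\le0$, we obtain (P1).

Let $b=\max\{1,p-1\}$, so that $p^*(p-1)=pb$ and $v\ge b|s|$. Regarding $\ph$ as a function of $s$ and $v$, we have for $v>0$
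\begin{equation}\label{dv}
\partial\ph/\partial v=p\,v^{p-2}(v-b|s|)\in[0,\,p\,v^{p-1}].
\end{equation}
Thus $\ph$ is nondecreasing in $|t|$, which gives (P3). The derivative (\ref{dv}) vanishes where $t=0$ or $|t|=(p-2)|s|$, so $\ph$ is continuously differentiable in $t$. By H\"older's inequality, the derivative of $W$ with respect to $r$ in a unit direction is at most $pW^{1-p}\|v(x,r)\|^{p-1}\le p$ in absolute value. This gives (P2).

The $p$th root is concave and increasing. So for (P4) it suffices to show that $\ph$ is concave on each line with direction $(h,k)$, where $|k|\le|h|$. On a line through the origin, $\ph(\lambda h,\lambda k)=|\lambda|^p\ph(h,k)$, and $\ph(h,k)\le0$ because $v(h,k)\le p^*|h|$.

Any other line meets the sets $s=0$, $t=0$ and $|t|=(p-2)|s|$ in finitely many points. Where $|t|<(p-2)|s|$, we have $\ph=-(p-1)^{p-1}|s|^p$, which is concave. On the remaining open pieces we may assume by symmetry that $s,t>0$ and $v=s+t$. With $w=h+k$, the second derivative along the line is
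\[
p\,v^{p-2}\Big[\Big(p-1-b(p-2)\frac sv\Big)w^2-2bhw\Big]\le pb\,v^{p-2}(w^2-2hw)=pb\,v^{p-2}(k^2-h^2)\le0 .
\]
At the junctions with $s\ne0$, the first derivative is continuous by (\ref{dv}). Near $s=0$ we have $\ph=|t|^p-(p^*-p)|s||t|^{p-1}+O(s^2)$, so there the first derivative can only jump downward. This proves (P4).

The inequalities of Clarkson for $p\ge2$ and of Ball, Carlen and Lieb for $p\le2$ (see \cite{bcl}) state that
\[
\tfrac12(\|x+h\|^q+\|x-h\|^q)\ge\|x\|^q+\min\{1,p-1\}\|h\|^q .
\]
Since $\ve(p\|h\|/\ve)^q\ge p\|h\|-\ve$, property (P5) follows. $\h$

\section{A Subgradient Method with Partial Evaluations}

Let $f_1,\ldots,f_M:X\to\R$ be convex and $1$-Lipschitz for $|\cdot|$. Their subgradients $x^*$ then satisfy $|\la x^*,h\ra|\le|h|$. Fix an $(\ve,B,\Gamma)$-potential pair, and assume for now that
\begin{equation}\label{par}
P=B/\ve\ \mbox{ is an integer},\qquad\Gamma\le MB .
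\end{equation}
Given a level $\tau\in\R$, we look for a point at which no $f_j$ is much larger than $\tau$.

The procedure stores an affine function $a$ and, for each $j$, an integer $n_j\ge0$, a vector $e_j\in X$ and a number $s_j>0$. Initially $a=0$, $n_j=0$, $e_j=0$ and $s_j=1$. These data determine
\[
\pi_j=\frac1{Ms_j^2},\qquad\theta_j=\frac{\pi_jn_j}2,\qquad r_j(x)=\frac{\pi_j}2(n_jx-e_j)
\]
and the function
\[
G(x)=\psi(x)+\sum_{j=1}^MW(x,r_j(x),\theta_j)-a(x),\qquad G^*=\sup_{x\in K}G(x).
\]
Informally, $\pi_j$ is the frequency with which $f_j$ is visited, and $n_j$ is the time since $f_j$ last accepted a point. The vector $e_j$ measures the difference between the common sum of iterates and the sum accepted by $f_j$.

\medskip
\noindent{\bf Procedure.} At each iteration choose, by any fixed rule, $\hx\in K$ with $G(\hx)\ge G^*-\ve$.
\begin{itemize}
\item[(S1)] If $\pi_jn_j<1$ for all $j$, then \emph{record} $\hx$, and for every $j$ add $1$ to $n_j$ and $\hx$ to $e_j$. Once $MP$ points have been recorded, stop and return their mean $\ox$.
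\end{itemize}
Otherwise take the least $j$ with $\pi_jn_j\ge1$, and obtain $f_j(\hx)$ and $x^*\in\partial f_j(\hx)$.
\begin{itemize}
\item[(S2)] If $f_j(\hx)>\tau+11\ve$, add $f_j(\hx)-\tau+\la x^*,x-\hx\ra$ to $a(x)$.
\item[(S3)] If $f_j(\hx)\le\tau+11\ve$, then $f_j$ \emph{accepts} $\hx$ with weight $n_j$. Subtract $n_j\hx$ from $e_j$ and set $n_j=0$.
\item[(S4)] If immediately after (S3) we have $|e_j|>36MBs_j$, then \emph{discard} $e_j$, that is, set $e_j=0$. Halve $s_j$, and then add to all of $s_1,\ldots,s_M$ the unique positive number that restores $\sum_i\pi_i=1$.
\end{itemize}

\begin{lemma}\label{book} After every step, $\sum_j\pi_j=1$ and $\pi_jn_j<2$ for all $j$. The number of steps {\rm(S3)} never exceeds the number of steps {\rm(S1)}.
\end{lemma}
\noindent{\bf Proof. }The first identity is built into the procedure. The number $\pi_j$ can increase only in a step (S4) for the index $j$, and then $n_j=0$. The number $n_j$ increases only when $\pi_jn_j<1$, and $\pi_j\le1$. Hence $\pi_jn_j<2$.

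Consider a step (S3) for $j$, and the $n_j$ steps (S1) since the previous acceptance by $f_j$ or since the start. During this period $\pi_j$ has not increased. So its values at those $n_j$ steps add up to at least $\pi_jn_j\ge1$. Each step (S1) contributes a total of $1$ over all $j$, and the last assertion follows. $\h$

\medskip
In particular $\theta_j\in[0,1]$. Also $G^*$ is finite, by (P1), (P2) and the bound on the diameter of $K$. So the procedure is well defined.

\begin{lemma}\label{change} A step {\rm(S1)} or {\rm(S3)} increases $G^*$ by at most $3\ve$. A step {\rm(S2)} decreases $G^*$ by at least $8\ve$. A step {\rm(S4)} changes $G^*$ by at most $B-18B/s_j$, where $s_j$ is the value before halving.
\end{lemma}
\noindent{\bf Proof. }Note that $r_j(x\pm h)=r_j(x)\pm\theta_jh$. Applying (P4) and (P5) at the midpoint of $x\in K$ and $\hx$, we get
\[
G(x)+G(\hx)+\Lambda|x-\hx|-2\ve\le2G^* .
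\]
By the choice of $\hx$,
\begin{equation}\label{sharp}
G(x)+\Lambda|x-\hx|\le G^*+3\ve\quad\mbox{for all }x\in K.
\end{equation}
Write $G'$ for the function after the step.

In (S1), $r_j(x)$ changes by $\pi_j(x-\hx)/2$ and $\theta_j$ grows by $\pi_j/2$. By (P2) and (\ref{sharp}),
\[
G'(x)\le\tfrac12G(x)+\tfrac12\big(G(x)+\Lambda|x-\hx|\big)+\tfrac32\ve\le G^*+3\ve .
\]
In (S3), $r_j(x)$ is replaced by $r_j(\hx)$ and $\theta_j$ by $0$. Thus $G'(x)\le G(x)+\Lambda|x-\hx|\le G^*+3\ve$. In (S2), we have $G'(x)\le G(x)+|x-\hx|-11\ve\le G^*-8\ve$.

Before (S4), $n_j=0$ and $|r_j(x)|=|e_j|/(2Ms_j^2)>18B/s_j$. By (P1), the $j$th term of the sum in $G$ exceeds $18B/s_j$ before the step and is at most $B$ after it. For $i\ne j$, the pair $(r_i(x),\theta_i)$ is multiplied by a number in $(0,1)$. By (P3), the $i$th term does not increase. $\h$

\begin{proposition}\label{level} Assume {\rm(\ref{par})}, and suppose some $z\in K$ satisfies $\max_jf_j(z)\le\tau$. Then the procedure stops after at most $2MP$ evaluations of single functions $f_j$, and its output $\ox\in K$ satisfies $\max_jf_j(\ox)\le\tau+187\ve$.
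\end{proposition}
\noindent{\bf Proof. }By convexity, $a(z)\le0$ at all times, so $G^*\ge G(z)\ge0$. Initially $G^*\le\Gamma+MB\le2MB$. By Lemmas \ref{book} and \ref{change}, the steps (S1) and (S3) add at most $6\ve MP=6MB$ in total. Let $N_2$ be the number of steps (S2) made so far. Then at all times
\begin{equation}\label{budget}
8\ve N_2+B\sum_{\rm(S4)}\Big(\frac{18}{s}-1\Big)\le8MB .
\end{equation}
Here the sum runs over the steps (S4) made so far, and $s$ is the number halved in the step, taken before halving.

Let $u$ be $1$ plus the total of the common increments made in the steps (S4). Then $s_i\le u$ for all $i$. We claim that $u\le2$ throughout. Consider
\[
\Phi=u+\frac1M\sum_{i=1}^M\frac1{s_i},
\]
whose initial value is $2$. Halving $s$ adds $1/(Ms)$ to $\Phi$. While $u$ and all the $s_i$ are raised together, the derivative of $\Phi$ is $1-\sum_i\pi_i\le0$. Hence
\begin{equation}\label{barrier}
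u+\frac1u\le\Phi\le2+\frac1M\sum_{\rm(S4)}\frac1s .
\end{equation}
Suppose $u\le2$ before a step (S4). Then $s\le2$, and so $18/s-1\ge16/s$, for this step and all earlier ones. By (\ref{budget}), $\sum1/s\le M/2$ after the step. By (\ref{barrier}), $u+1/u\le5/2$, so $u\le2$ after the step. The claim follows by induction.

Now (\ref{budget}) gives $N_2\le MP$. Together with Lemma \ref{book}, this bounds the number of evaluations by $2MP$ and shows that the procedure stops.

Fix $j$. At the start, and at the end of every iteration in which $f_j$ accepts a point, we have $|e_j|\le36MBs_j$. Until the next acceptance, $s_j$ does not decrease, and $n_j$ points of $K$ are added to $e_j$. Since $n_j<2Ms_j^2\le4Ms_j$, we have between any two iterations
\begin{equation}\label{ej}
|e_j-n_jx|\le36MBs_j+2Bn_j\le44MBs_j\quad\mbox{for all }x\in K .
\end{equation}
Taking $x=\hx$ shows that a vector discarded in a step that halves $s$ has seminorm at most $44MBs$.

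From now on, $u,s_j,n_j,e_j$ denote the final values. The numbers $s$ halved in the steps (S4) for $j$ add up to $2(u-s_j)$. The weights accepted by $f_j$ add up to $MP-n_j$. Let $\ox_j$ be the weighted mean of the points accepted by $f_j$ and of the point $z$, the latter with weight $n_j$. By convexity, $f_j(\ox_j)\le\tau+11\ve$. The updates of $e_j$ show that $MP(\ox-\ox_j)$ equals $e_j-n_jz$ plus the sum of the vectors discarded for $j$. By (\ref{ej}),
\[
MP\,|\ox-\ox_j|\le44MB\big(s_j+2(u-s_j)\big)\le176MB .
\]
Thus $|\ox-\ox_j|\le176\ve$, and $f_j(\ox)\le\tau+187\ve$. $\h$

\medskip
Grouping the functions removes the assumption (\ref{par}), and a search over levels removes the need to know $\tau$.

\begin{theorem}\label{abstract} Let $g_1,\ldots,g_m:X\to\R$ be convex and $1$-Lipschitz for $|\cdot|$, and let $g=\max_ig_i$. Given an $(\ve,B,\Gamma)$-potential pair, a deterministic method finds $\ox\in K$ with $g(\ox)\le\inf_Kg+561\ve$ using at most $9(mB+\Gamma)/\ve$ evaluations of single functions $g_i$.
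\end{theorem}
\noindent{\bf Proof. }Put $V=\inf_Kg$, $\Delta_k=2B(2/3)^k$ and $\ve_k=\Delta_k/561$. We construct points $y_k\in K$ with $g(y_k)-V\le\Delta_k$, and return $y_k$ as soon as $\ve_k\le\ve$. Any point of $K$ serves as $y_0$.

Suppose $y_k$ is given and $\ve_k>\ve$. Set
\[
P=\lceil B/\ve_k\rceil,\qquad M=\max\{1,\lceil\Gamma/(P\ve_k)\rceil\}.
\]
Our pair is an $(\ve_k,P\ve_k,\Gamma)$-potential pair, and these parameters satisfy (\ref{par}). Cover $\{1,\ldots,m\}$ by $M$ nonempty sets, possibly overlapping, each of size at most $\lceil m/M\rceil$. Let $f_j$ be the maximum of the $g_i$ over the $j$th set. A subgradient of a maximizing $g_i$ is a subgradient of $f_j$.

Run the procedure with $\tau=g(y_k)-2\Delta_k/3$, and abort it if it asks for more than $2MP$ evaluations. If it returns a point, let $y_{k+1}$ be the better of that point and $y_k$. Otherwise let $y_{k+1}=y_k$. If $\tau\le V$, then already $g(y_k)-V\le\Delta_{k+1}$. If $\tau>V$, then Proposition \ref{level} applies and gives
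\[
g(y_{k+1})\le\tau+\Delta_k/3=g(y_k)-\Delta_k/3\le V+\Delta_{k+1}.
\]

We have $M\lceil m/M\rceil\le m+M-1$ and $B/\ve_k\ge4$. So this stage, including two computations of $g$, costs at most
\[
2P(m+M-1)+2m\le\frac{2mB+2\Gamma}{\ve_k}+4m\le\frac{3(mB+\Gamma)}{\ve_k}
\]
evaluations. Finally, the sum of $1/\ve_k$ over the stages with $\ve_k>\ve$ is at most $3/\ve$. $\h$

\section{Applications to the Smallest Intersecting Ball Problem}

We now return to problem (\ref{SIB}).

\begin{theorem}\label{main} Let $K\subseteq\Omega$ be nonempty and convex, and suppose the constants $B(\ve)$ and $\Gamma(\ve)$ of $K$ for the seminorm $|\cdot|_F$ are finite. Then a deterministic method finds $\ox\in K$ with $\T(\ox)\le\inf_K\T+561\ve$ using at most
\[
\frac{9\,\big(mB(\ve)+\Gamma(\ve)\big)}{\ve}
\]
evaluations. Moreover, the following hold for all $m\ge1$ and $\kappa\ge1$, with $C$ depending only on $X$ and the exponents.\\[1ex]
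{\rm(i)} If $X$ is a UMD space of cotype $q$, then $N_X(m,\kappa)\le C(m\kappa+\kappa^q)$.\\[1ex]
{\rm(ii)} If $X$ has martingale type $p$ and martingale cotype $q$, then
\[
N_X(m,\kappa)\le C\big(m\kappa^{1/(1-1/p+1/q)}+\kappa^q\big).
\]
{\rm(iii)} If $X=L_p(\mu)$ with $1<p<\infty$ and $q=\max\{2,p\}$, then the explicit pair of Proposition \ref{lp} gives
\[
N_X(m,\kappa)\le9\Big(561\,p^*m\kappa+\frac{(561\,p\,\kappa)^q}{\min\{1,p-1\}}\Big).
\]
\end{theorem}
\noindent{\bf Proof. }If $B(\ve)=0$, then $|x-y|_F=0$ on $K$, so $\T$ is constant there. Otherwise, apply Proposition \ref{bell} and Theorem \ref{abstract} with $g_i=\T^F_{\Omega_i}$.

For (i) and (ii), take $K=\Omega\cap\B(x_1;R)$ and $\ve=LR/(561\kappa)$, and use Proposition \ref{est} and (F2). For (iii), apply Theorem \ref{abstract} and Proposition \ref{lp} to the functions $x\mapsto\T^F_{\Omega_i}(x_1+Rx)/(LR)$ on the set $(K-x_1)/R$, with $\ve=1/(561\kappa)$. $\h$

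\medskip
The usual Tikhonov regularization supplies a counterpart of the convergence statement in \cite[Theorem 5.2]{nva}.

\begin{corollary} Let $X$ be uniformly convex and $\B(0;1/L)\subseteq F$. Suppose the solution set $S$ of {\rm(\ref{SIB})} is nonempty, and let $x_1\in\Omega$ and $R\ge d(x_1;S)$. Choose $\delta_k\in(0,L]$ and $\eta_k>0$ with $\delta_k\to0$ and $\eta_k/\delta_k\to0$. Let $\ox_k$ be obtained from Theorem \ref{abstract}, with accuracy $\eta_k$, for the functions $\T^F_{\Omega_i}+\delta_k\|\cdot-x_1\|$ on $\Omega\cap\B(x_1;R)$ and the seminorm $2L\|\cdot\|$. Then $\ox_k$ converges in norm to the point $z\in S$ nearest to $x_1$, and $\T(\ox_k)-\T(z)\le\eta_k+\delta_kR$.
\end{corollary}
\noindent{\bf Proof. }The required pairs exist by (F1) and Propositions \ref{est} and \ref{bell}, unless the domain is a single point, in which case there is nothing to prove. We have
\[
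\T(\ox_k)+\delta_k\|\ox_k-x_1\|\le\T(z)+\delta_k\|z-x_1\|+\eta_k .
\]
This gives the estimate for the values, and also $\|\ox_k-x_1\|\le\|z-x_1\|+\eta_k/\delta_k$. By weak lower semicontinuity, every weak cluster point lies in $S$ and is no farther from $x_1$ than $z$, so it equals $z$. Hence $\ox_k\to z$ weakly and $\|\ox_k-x_1\|\to\|z-x_1\|$. In a uniformly convex space this implies norm convergence. $\h$

\medskip
We turn to lower bounds. The next lemma realizes Lipschitz convex functions as minimal time functions with an unbounded dynamic and bounded targets.

\begin{lemma}\label{epi} Let $E\ne X$ be a finite-dimensional subspace. There are a closed subspace $Y\supseteq E$ with $X=Y\oplus\R e$, and an unbounded closed convex set $F\supseteq\B(0;1/4)$, with the following property. For each convex $1$-Lipschitz function $f:Y\to[0,\infty)$ and each nonempty finite set $Z\subseteq Y$, some closed bounded convex set $Q$ satisfies
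\[
\T^F_Q(y+te)\ge(f(y)-t)_+\quad\mbox{for all }y\in Y,\ t\in\R,
\]
with equality when $y\in Z$.
\end{lemma}
\noindent{\bf Proof. }Take $e^*\in X^*$ of norm one that vanishes on $E$, and $e$ with $\la e^*,e\ra=1$ and $\|e\|\le2$. Let $Y=\ker e^*$ and $F=\{y+te:t+\|y\|\le1\}$. For $x=y+te$, we have $\rho_F(x)=(t+\|y\|)_+\le4\|x\|$. Put
\[
Q=\{w+se:\ w\in Y,\ \|w\|\le A,\ f(w)\le s\le A\},
\]
where $A$ exceeds $\|y\|$ and $f(y)$ for all $y\in Z$. If $w+se\in Q$, then $s-t+\|w-y\|\ge f(y)-t$. For $y\in Z$, equality holds at the point $y+f(y)e\in Q$. $\h$

\medskip
Let $y\in Z$ and $y^*\in\partial f(y)$. A subgradient of $\T^F_Q$ at $y+te$ is given by $w+se\mapsto\la y^*,w\ra-s$ if $f(y)>t$, and by $0$ otherwise. This answer does not depend on $Z$. We may therefore run a method using such answers, and afterwards choose $Z$ to contain the $Y$-components of all its queries together with a minimizer. Consequently, a lower bound for minimizing $\max_if_i$ over $\Omega\subseteq E$, on instances with optimal value $0$, is also a lower bound for (\ref{SIB}) with $L=4$.

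Next we define the spaces $X_q$. Fix integers $k\ge1$ and $D\ge2$, and consider words of length at most $k$ over $D$ letters. Call the words of length $k$ \emph{leaves}, and let $[w]$ be the set of leaves that begin with $w$. For a vector $y$ indexed by the leaves, write $y(A)=\sum_{b\in A}y_b$ and
\[
\|y\|_{\ell_1}=\sum_b|y_b|,\qquad\|y\|_H=\Big(\frac1k\sum_{w\ne\emptyset}|y([w])|^2\Big)^{1/2}.
\]
The second norm is Hilbertian. For $0<\gamma<1$, let $E^\gamma_{k,D}$ consist of the real vectors with the norm of the complex interpolation space $[\ell_1,H]_\gamma$. Let $E^1_{k,D}$ be the real space $H$. Spaces interpolated with a Hilbert space in this way were studied by Pisier \cite{pis79}.

We use the interpolation theorem \cite{bl}: an operator with norms $A_0,A_1$ at the endpoints has norm at most $A_0^{1-\gamma}A_1^\gamma$ between the interpolated spaces, and $\ell_p$-sums interpolate by interpolating $1/p$ and the summands. In particular, each coordinate vector has norm at most $1$ in $E^\gamma_{k,D}$.

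For $q>2$, let $X_q$ be the $\ell_q$-sum of all the spaces $E^{2/q}_{k,D}$, and let $p=q/(q-1)$. The map $(x,y)\mapsto(x+y,x-y)$ has norm $1$ from $\ell_1^2(\ell_1)$ to $\ell_\infty^2(\ell_1)$, and norm $\sqrt2$ on $\ell_2^2(H)$. Hence each summand satisfies
\begin{equation}\label{clark}
\Big(\frac{\|x+y\|^q+\|x-y\|^q}2\Big)^{1/q}\le\big(\|x\|^p+\|y\|^p\big)^{1/p}.
\end{equation}
By Minkowski's inequality, so does $X_q$. This is Clarkson's inequality for $L_q$. Comparing power means in (\ref{clark}), as it stands and with $x\pm y$ in place of $x,y$, gives the two inequalities in (F1). Thus $X_q$ has martingale type $p$ and martingale cotype $q$.

Part (i) of the next theorem is the classical argument of Nemirovski and Yudin \cite{ny}. The rounds used for (ii) and (iii) come from Woodworth and Srebro \cite{ws}, and we carry them out on a tree.

\begin{theorem}\label{lower} Let $X$ be infinite dimensional and $\kappa\ge129$.\\[1ex]
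{\rm(i)} If $X$ contains a $2$-isomorphic copy of $\ell_q^n$ for every $n$, then $N_X(m,\kappa)\ge\lfloor(\kappa/9)^q\rfloor$.\\
{\rm(ii)} One always has $N_X(m,\kappa)\ge\lfloor m/2\rfloor\lfloor\kappa/129\rfloor$.\\
{\rm(iii)} If $X=X_q$, then $N_X(m,\kappa)\ge\lfloor m/2\rfloor\lfloor(\kappa/129)^{q/2}\rfloor$.
\end{theorem}
\noindent{\bf Proof. }We use Lemma \ref{epi} and build functions on $Y$ while the method runs. The functions will only increase, and their values at earlier queries will not change. Hence all earlier values and subgradients remain valid. Repeated queries receive their earlier answers, and a method that stops early is given dummy queries.

(i) Let $n=\lfloor(\kappa/9)^q\rfloor$ and $\lambda=n^{-1/q}$. Choose $v_1,\ldots,v_n$ with $\|c\|_q\le\|\sum c_jv_j\|\le2\|c\|_q$ for $c\in\R^n$, and let $E$ be their span. Extend the coordinate functionals to functionals $v_j^*\in Y^*$ of norm at most $1$. Take $\Omega=\{\sum c_jv_j:|c_j|\le\lambda\}$, $x_1=0$ and $R=2$. All $f_i$ equal one function $f$, which is initially $0$.

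Suppose the method makes $n-1$ queries, and treat its output $\ox$ as an $n$th query. At a query $y$, choose an unused index $j$ that maximizes $|\la v_j^*,y\ra|$, and a sign $\sigma_j$ with $\sigma_j\la v_j^*,y\ra\ge0$. Replace $f$ by $\max\{f,\lambda+\sigma_jv_j^*\}$, and then answer. By the choice of $j$, later pieces do not change $f(y)$. In the end, $f(-\lambda\sum\sigma_jv_j)=0$, whereas $f(\ox)\ge\lambda>8/\kappa=LR/\kappa$.

(ii) and (iii). We may assume $m\ge2$. Let $\gamma=1$ in (ii) and $\gamma=2/q$ in (iii). Put $k=\lfloor(\kappa/129)^{1/\gamma}\rfloor$ and $D=4k^2m$. We identify $E^\gamma_{k,D}$ with a subspace $E$ of $X$ on which the norm of $X$ lies between the given norm and twice that norm. This is possible by Dvoretzky's theorem \cite{ms} in (ii), and by construction in (iii). Let $\Omega\subseteq E$ be the simplex of probability vectors, let $x_1\in\Omega$, and take $R=4$.

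Let $f_i=d(\cdot\,;C_i)$, where initially $C_i=\Omega$. Whenever $f_i$ is queried, we \emph{mark} for $i$ a point of $C_i$ nearest to the query. The set $C_i$ will shrink, but it will keep the points marked for $i$.

Suppose the method makes $k\lfloor m/2\rfloor$ queries, and divide them into $k$ rounds of equal length. Let $w_0$ be the empty word. At the end of round $j$, consider all the points marked so far, together with the output $\ox$ if $j=k$. These are at most $km$ probability vectors. So one of the $D$ one-letter extensions of $w_{j-1}$, call it $w_j$, satisfies $y([w_j])\le1/(4k)$ for all of them. Put $A_j=[w_{j-1}]\setminus[w_j]$, and add the constraint
\[
y(A_j)\le1/(4k)
\]
to every $C_i$ whose function was not queried in round $j$. A point marked for such an $i$ comes from an earlier round. It therefore satisfies $y(A_j)\le y([w_{j-1}])\le1/(4k)$ and stays in $C_i$. The coordinate vector of the leaf $w_k$ lies in every $C_i$, so the optimal value is $0$.

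The sets $A_j$ are disjoint, $\sum_j\ox(A_j)=1-\ox([w_k])\ge3/4$, and each constraint was added to at least $m/2$ of the sets $C_i$. Hence, for some $i$, the union $A$ of the sets $A_j$ assigned to $i$ satisfies $\ox(A)\ge3/8$. On the other hand, $y(A)\le1/4$ for all $y\in C_i$.

We can write $y(A)=\sum_{j=0}^kc_j\,y([w_j])$ with $|c_j|\le1$ and $c_0\in\{0,1\}$. Consider the functional
\[
\la y^*,y\ra=y(A)-c_0\,y([w_0])=\sum_{j=1}^kc_j\,y([w_j]).
\]
The first expression shows that its norm on $\ell_1$ is at most $1$. The second, with the Cauchy--Schwarz inequality, shows that its norm on $H$ is at most $k$. So its norm on $E$ is at most $k^\gamma$. Since $\la y^*,\ox-y\ra\ge1/8$ for all $y\in C_i$, we conclude that
\[
f_i(\ox)\ge\frac1{8k^\gamma}>\frac{16}\kappa=\frac{LR}\kappa .
\]
Thus the method fails to reach the required accuracy. $\h$

\begin{corollary} Let $m\ge1$ and $\kappa\ge129$. The following hold with constants independent of $m$ and $\kappa$.\\[1ex]
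{\rm(i)} If $X$ is an infinite-dimensional UMD space that has a smallest cotype $q$, then
\[
N_X(m,\kappa)=\Theta(m\kappa+\kappa^q).
\]
This applies to infinite-dimensional spaces $L_p$ and $S_p$, $1<p<\infty$, with $q=\max\{2,p\}$.\\[1ex]
{\rm(ii)} For $q>2$, one has $N_{X_q}(m,\kappa)=\Theta(m\kappa^{q/2}+\kappa^q)$.
\end{corollary}
\noindent{\bf Proof. }By the Maurey--Pisier theorem \cite{ms}, an infinite-dimensional space contains $2$-isomorphic copies of all the spaces $\ell_q^n$ when $q$ is the infimum of its cotypes. The space $X_q$ contains $\ell_q$ isometrically, and for this space $1-1/p+1/q=2/q$. Now combine Theorems \ref{main} and \ref{lower}, noting that the term $\kappa^q$ dominates when $m=1$. $\h$

\medskip
We close the section with two unbounded dynamics to which the explicit pair applies.

\begin{example}{\rm Let $X=L_4[0,1]$ and $F=\{x:\|x_+\|_4\le1\}$, so that $L=1$, and let $\Omega$ lie in the unit ball. Accuracy $\delta\in(0,1)$ is reached with $O(m\delta^{-1}+\delta^{-4})$ evaluations. For $m$ of order $\delta^{-3}$ this is $O(\delta^{-4})$, while the bound for mirror descent is $O(\delta^{-7})$.}
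\end{example}

\begin{example}{\rm Let $X=\R^n$ with $n\ge3$, let $F=\{x:\sum_l(x_l)_+\le1\}$, and let $\Omega$ be the unit simplex. The Euclidean Lipschitz constant of $\T$ can be $\sqrt n$, so \cite[Theorem 5.2]{nva} guarantees accuracy $\delta\in(0,1)$ after $O(mn\delta^{-2})$ evaluations. Mirror descent gives $O(m\delta^{-2}\log n)$. For the $\ell_p$ norm with $p=1+1/\ln n$, we may take $L=3$ and $R=2$. Theorem \ref{main}(iii) then gives $O\big((m\delta^{-1}+\delta^{-2})\log n\big)$.}
\end{example}

\section{Concluding Remarks}

The deterministic cost of the smallest intersecting ball problem has two parts. One is present already for a single target and is controlled by martingale cotype. The other is proportional to the number of targets and is controlled by martingale transforms. The spaces $L_q$ and $X_q$ agree in the first part and differ in the second.

Our bounds count evaluations only. Each iteration also maximizes the function $G$ approximately, which needs no further access to the targets. In $L_p$ this is an explicit concave program, but in a general space the potential pair is given only as a supremum. The numerical constants are large and have not been optimized. Optimality is asserted among deterministic methods, in the worst case over $F$; in Euclidean space, randomization does better when $m$ is large \cite{asi}. We do not know whether the term $mB(\ve)/\ve$ has the right order in every uniformly convex space.

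\end{document}
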